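# BREAD without Replay: Gradient Guarantees and Optimal Length Budgets for Branched Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A small model that cannot imitate an expert may still learn by branching from the expert's trace. Zhang et al. proposed BREAD for this purpose and studied it on a navigation task with distance $K$, an expert trace of $T$ jumps, and a length budget $L$. Their theorem covers a variant that stores and replays traces, using $O(T\log T)$ rollouts when $L\gtrsim K^2/T$. We analyze BREAD with its binary anchor search and sampled GRPO gradients, and prove that it learns with polynomially many rollouts as soon as $L\gtrsim K+K^2/T^{4/3}$. The exponent $4/3$ is sharp over the initializations our theorem allows. Letting the search also tighten the length cutoff lowers the requirement to $K+K^2/T^2$, which is optimal up to a logarithm among tabular learners that update only after a reward. From this budget upward, a loop-erased variant needs $O(K/\sqrt L)$ rollouts, and we prove a matching lower bound. At the original budget this is $O(\sqrt T)$ rollouts.

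## 1 Introduction

Reasoning models are commonly trained by supervised fine-tuning (SFT) followed by reinforcement learning (RL), for example with GRPO [2]. Both stages can fail for a small student. The expert's steps may be too large for it to reproduce, and its own attempts may never earn a reward. BREAD [1] starts rollouts from a prefix of the expert trace, and searches for a prefix at which the student succeeds some of the time.

The theory in [1] models the student as a nearest-neighbor random walk that must travel from $0$ to $K$ within $L$ steps. The expert makes $T$ jumps, each of size between $K/(\kappa T)$ and $\kappa K/T$. Theorem 1 of [1] shows that if $L\ge5\kappa^2K^2/T$, then a variant of BREAD with $t$ rollouts per anchor stitches together a successful trace with probability at least $1-Te^{-t}$.

That variant has no anchor search and no policy update. The theorem therefore leaves open whether BREAD's own mechanism works in this model. It also leaves open how small the budget and the number of rollouts can be.

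**Contributions:**

- **Gradient-based learning:** We prove that anchor search with sampled GRPO steps solves the task under a smaller budget than [1] requires. We identify a way in which the search can stall and give a simple remedy.
- **Optimal rates:** We give a variant that improves the budget and the rollout count of [1] simultaneously, with matching lower bounds.

The table gives orders of magnitude for constant $\kappa$ and $2K\le L\le K^2$. The GRPO rows use a constant length normalizer.

| Learner | Budget $L$ | Rollouts |
|---|---|---|
| Replay variant [1] | $K^2/T$ | $T\log T$ |
| BREAD with GRPO steps (Theorem 1a) | $K+K^2/T^{4/3}$ | $\widetilde O((K^2/L)^2)$ |
| The same with cutoff search (Theorem 1b) | $K+K^2/T^2$ | $\widetilde O((K^2/L)^2)$ |
| Loop-erased variant (Theorem 2) | $K+K^2/T^2$ | $K/\sqrt L$ |
| Lower bound (Lemma 1) | any | $K/\sqrt L+e^{\Omega(K^2/(T^2L))}$ |

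Section 2 describes the algorithms and states the guarantees. Sections 3 and 4 cover earlier work and limitations. All proofs are in the appendix.

## 2 Proposed Method: Anchor Search over Hints and Cutoffs

**Setting and assumptions:** The expert visits integers $0=x_0<x_1<\dots<x_T=K$, where $K\ge2$. Its largest jump is $\Delta$. We assume $K\le L\le K^2$, since for larger $L$ the untrained walk already succeeds with constant probability. Put
$$S=L-K+1,\qquad \sigma_*=\frac LK\sqrt S .$$

The student has a logit $\theta_s$ at each integer $s<K$. It steps right with probability $p_s=1/(1+e^{-\theta_s})$ and left with probability $q_s=1-p_s$, and it stops at $K$. The symmetric initialization of [1] is $\theta=0$.

A *task* $(a,b)$ starts the student at $a$ and allows $K-a+2b$ steps. The reward is $1$ if the student reaches $K$, and $0$ otherwise. Let $B_a$ be the number of left steps that the untruncated walk from $a$ takes before reaching $K$. The success probability is then
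$$J(a,b)=\mathbb P_\theta(B_a\le b).$$
The expert prefix counts toward the budget, so anchor $j$ gives the task $(x_j,b_j)$ with $b_j=\lfloor (L-j-K+x_j)/2\rfloor$. The unhinted problem is $(0,b_0)$.

The search runs over a list of tasks, which we call a *ladder*.

- The **hint ladder**, used by BREAD, is $(x_0,b_0),\dots,(x_T,b_T)$.
- The **cutoff ladder**, which we propose, begins with $(0,b_0)$. For each $j=1,\dots,T-1$ in turn, it lists $(x_j,b)$ for $b=\lfloor b_0/2\rfloor,\dots,b_0$. It ends with $(K,\lfloor b_0/2\rfloor)$.

One iteration, with group size $G\ge2$, has three steps.

1. **Regular rollout:** Draw $G$ rollouts of $(0,b_0)$. If any succeeds, go to step 3.
2. **Anchor search:** Bisect the ladder, starting from its two ends. Draw a group at the midpoint. If all rollouts fail, the midpoint becomes the lower end. If all succeed, it becomes the upper end. Stop when a group has mixed rewards or the ends are adjacent.
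3. **Policy update:** Let the last group have rollouts $o_i$ and rewards $R_i$ with mean $\bar R$. Set $\theta\leftarrow\theta+\eta g$, where
$$g=\frac1G\sum_{i=1}^GA_i\,\omega(|o_i|)\,\nabla_\theta\log\mathbb P_\theta(o_i),\qquad A_i=\frac{R_i-\bar R}{\sqrt{\bar R(1-\bar R)}}.\tag{1}$$
If all rewards agree, then $A_i=0$.

With $\omega(t)=L/t$, this is an on-policy gradient step on the objective of [1] with KL coefficient zero. Clipping is inactive in such a step. With $\omega\equiv1$, the length normalizer is constant, as advocated in [3]. We treat both choices.

### 2.1 Theoretical Insights into Binary Rewards and Length Budgets

This subsection is informal and is not used in the proofs.

**Why replay wastes length:** A symmetric walk needs about $\Delta^2$ steps to cross one expert jump. Replay pays this cost at every jump, for a total of $T\Delta^2\approx K^2/T$. A student that speeds up on familiar states pays it only at the newest jump.

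**Why binary rewards can stall:** Suppose $L\ge2K$ and the student moves at speed $K/L$. Its position fluctuates by $\sqrt L$, so its finishing time fluctuates by $L^{3/2}/K\approx\sigma_*$. Once it finishes early by a few multiples of $\sigma_*$, nearly every rollout succeeds and the advantages vanish. The next jump needs a margin of $\Delta^2$. Progress therefore calls for $\sigma_*\gtrsim\Delta^2$, or $L\gtrsim K^2/T^{4/3}$.

**Why cutoffs help:** A tighter cutoff restores mixed rewards. The cutoff ladder trains the student until half of the spare budget is free for the next jump.

### 2.2 Formal Guarantees for the Random Walk Student

We begin with a lower bound. Consider a learner that adaptively draws groups of rollouts of at most $L$ steps, each group from a single anchor $x_j<K$. A state is *touched* once it has been visited by a completed group that contains a rewarded rollout.

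Call the learner *local* if its student always moves by $\pm1$ and makes a fresh fair step at every untouched state, both in training and at test time. Its behavior at touched states is arbitrary. This class contains the replay variant of [1] and all our algorithms started from $\theta=0$.

**Lemma 1 (Limits of local learners).** *Suppose a local learner uses at most $N$ rollouts. The probability, over training and testing, that its student travels from $0$ to $K$ within $L$ steps is at most*
$$(N+1)\min\left\{\frac{6\sqrt L}{K},\ \exp\left(-\frac{(K-x_{T-1})^2}{2L}\right)\right\}.$$

The case $T=1$ recovers the observation of [1] that RL without hints needs exponentially many rollouts in $K^2/L$. Our main result shows that anchor search removes this exponential cost.

**Theorem 1 (Success of BREAD with GRPO updates).** *There are absolute constants $c_*,C_*>0$ with the following property. Start from $\theta=0$, or from any $\theta\ge0$. Assume that either*

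*(a) the hint ladder is used and $L\ge K+\min\{\Delta^4,(K\Delta^2)^{2/3}\}$, or*

*(b) the cutoff ladder is used and $L\ge K+\Delta^2$.*

*Let $V=L$ if $\omega\equiv1$, and $V=L^2$ if $\omega(t)=L/t$. For $\epsilon,\delta\in(0,1/2]$, run $n$ iterations with*
$$n\ge\frac{K^4V}{L^2S}\left(\frac{G\log(K/\delta)}{\epsilon}\right)^{C_*},\qquad \eta=\frac{c_*}{\sqrt{nV}\,\log(K/\delta)}.$$
*With probability at least $1-\delta$, all but at most $\epsilon n$ iterations begin with a student satisfying $J(0,b_0)\ge1-\epsilon$. Each iteration uses $O(G\log K)$ rollouts.*

When $\Delta\asymp K/T$, condition (a) holds for $L\gtrsim K+K^2/T^{4/3}$. For bounded jumps it asks only for $L=K+O(1)$. The next statement shows that the exponent $4/3$ in Theorem 1(a) cannot be increased.

**Proposition 1 (Stalling on the hint ladder).** *Let $x_j=j\Delta$ with $\Delta$ even and $T\ge2$. Suppose $L\ge\max\{2K,\Delta^2\}$, and put $u^2=K^2/(T^{4/3}L)$. There is an initialization $\theta\ge0$ with $J(0,b_0)\le2e^{-u^2/16}$ such that, with probability at least $1-2Ne^{-u^2/16}$, the first $N$ rollouts on the hint ladder produce no update.*

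If the student may be edited directly, as in the theorem of [1], then Lemma 1 can be matched.

**Algorithm: loop-erased variant.** Set $\theta=0$, $F=K$ and $d=\max\{\Delta,\lceil\sqrt S\rceil\}$. Repeat the following round until $F=0$.

- Let $a$ be the smallest anchor with $a\ge F-d$. Draw rollouts of $(a,b_0)$ until one succeeds.
- Erase the loops of that rollout, give each remaining transition probability one, and set $F=a$.

**Theorem 2 (Optimal rollout count).** *There is an absolute constant $C$ such that, for every $K\le L\le K^2$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the loop-erased variant stops within*
$$Ce^{C\Delta^2/S}\left(\frac K{\sqrt S}+\log\frac1\delta\right)$$
*rollouts. Its final student reaches $K$ in exactly $K$ steps.*

The hypothesis $L\ge5\kappa^2K^2/T$ of [1] implies $S\ge4\kappa^2K^2/T\ge\Delta^2$. Under that hypothesis, Theorem 2 replaces $T\log(T/\delta)$ rollouts by $O(\sqrt T+\log(1/\delta))$.

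Together with Lemma 1, it also gives two sharp statements about local learners:

- For $L\ge\max\{2K,\Delta^2\}$, the optimal number of rollouts for constant success probability is $\Theta(K/\sqrt L)$, up to an additive constant.
- For constant $\kappa$, the smallest budget that permits learning from polynomially many rollouts has order $K+K^2/(T^2\log K)$.

## 3 Related Work

**Expert prefixes in language model training.** The model, the anchor search and the replay theorem are due to Zhang et al. [1]. UFT [4] obtains polynomial sample complexity on search trees by combining hints with a likelihood term. PrefixRL [5] bounds the suboptimality of a natural policy gradient method with a fitted critic. Both analyses use expert traces that the student can represent. This fails in the present model whenever $\Delta\ge2$.

**Dynamics of outcome-based RL.** Ran-Milo et al. [6] analyze gradient flow for a transformer that learns chain traversal from easy examples. Huang et al. [7] show that gaps between difficulty levels cause plateaus in group composition tasks, and Proposition 1 is in the same spirit. Wei and Kim [8] separate RL from SFT on a backtracking task. These works do not treat BREAD's anchor search or its length budget.

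**Classical RL and probability.** Backward curricula along a demonstration appear in [9, 10]. The analysis of Backplay [9] merges solved states into the goal, at a cost exponential in the curriculum step. Theorem 2 combines that idea with the diffusive crossing estimate of [1] and with loop erasure, a familiar device in reinforced walks [11]. Unimodality of one-dimensional passage times is due to Rösler [12], and their spectral factorization is classical [13]. We derive the forms needed here.

## 4 Discussion and Limitations

In the navigation model, BREAD's search and gradient steps suffice for learning, and a search over cutoffs brings the length budget close to the optimum. The results concern a one-dimensional tabular student, and we make no empirical claim about language models.

Theorem 1 omits the KL penalty and guarantees most iterates, not necessarily the last. Its powers of $G$, $1/\epsilon$ and the logarithm are large, and its bound loses a factor $L$ under per-rollout length normalization. With the constant normalizer it uses $\widetilde O(T^2)$ rollouts at the budget of [1]. Whether gradient steps can match Theorem 2 is open. Finally, Proposition 1 uses a warm start. We have not proved that the hint ladder stalls at the same exponent from $\theta=0$.

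---

# Appendix: Proofs for Section 2.2

Appendix A proves the lower bound. Appendix B develops estimates for a fixed student, and Appendix C applies them along training. Appendices D and E prove the remaining statements.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Intervals consist of integers, and $v(I)=\sum_{s\in I}v_s$ for a vector $v$.

## A Proof of Lemma 1

Give each training rollout, and the test rollout, an independent sequence of $L$ fair signs. The rollout uses these signs in order whenever it is at an untouched state. Let $Y_i\ge1$ be the maximum minus the minimum of the partial sums of the $i$th sequence, including the empty sum. The reflection principle gives $\mathbb EY_i\le2\sqrt L$.

Let $F$ be the smallest touched state, initially $K$. It changes only after a group with a rewarded rollout. Suppose such a group starts at $a$.

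If $a<F$, the rewarded rollout $i$ travels from $a$ to $F$ on consecutive fair signs, so $F-a\le Y_i$. If a rollout $i'$ reaches $y<\min\{a,F\}$, then its last passage from $\min\{a,F\}-1$ to $y$ also uses consecutive fair signs. Hence $\min\{a,F\}-y\le1+Y_{i'}$. So the group decreases $F$ by at most three times the sum of its $Y_i$.

A successful test requires $F\le Y_{N+1}$, and therefore $K\le3\sum_{i\le N+1}Y_i$. Markov's inequality gives the first bound.

The first rollout to reach $K$, in training or testing, uses only fair signs and advances at least $K-x_{T-1}$. Hoeffding's maximal inequality and a union bound over the $N+1$ sequences give the second bound. ∎

## B Estimates for a Fixed Student

Call a splitting $\theta=\mu+M$ *regular* if $\mu\ge0$ and $|M(I)|\le1$ for every finite interval $I$. Fix a regular splitting throughout this appendix.

Give the edge $\{s,s+1\}$ a resistance $r_s>0$, with $r_s=e^{-\theta_s}r_{s-1}$. The walk is reversible with respect to $\pi_s=1/r_{s-1}+1/r_s$. Its kernel $P$, killed at $K$, is a self-adjoint contraction on $\ell^2(\pi)$. Regularity gives
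$$r_z\le e\,r_y\ \ (y\le z),\qquad \pi_s\le\frac4{r_s},\qquad p_s\ge\frac14,\qquad \frac{e^{-\mu_s}}{4e}\le q_s\le3e^{-\mu_s}.\tag{2}$$

We use two standard network formulas [16, Chapter 2]. For $x<y<w\le K$, the walk from $y$ hits $x$ before $w$ with probability
$$\sum_{z=y}^{w-1}r_z\Big/\sum_{z=x}^{w-1}r_z.\tag{3}$$
The Green function of the walk killed on leaving an interval with largest state $w-1$ satisfies
$$\mathcal G(x,y)\le\pi_y\sum_{z=\max\{x,y\}}^{w-1}r_z.\tag{4}$$
By (2) and (3), the walk reaches $K$ almost surely. By (2) and (4),
$$\text{the expected exit time from an interval of $d$ states is at most }11d^2.\tag{5}$$

Since $b_0+1\ge S/2$, every task on either ladder has $S/4\le b+1\le K^2$. Define $\varsigma(b)=\sqrt{b+1}\,(1+(b+1)/K)$. For all ladder tasks,
$$\sigma_*/8\le\varsigma(b)\le2(b+1).\tag{6}$$
For a given task, write
$$f(k)=\mathbb P(B_a=k),\qquad D(m)=\mathbb P(b-m<B_a\le b).$$

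### B.1 Passage Times

**Lemma 2 (Crossing).** *Let $d,m\ge1$ be integers and $y+d\le K$. The walk from $y$ reaches $y+d$ with fewer than $m$ left steps with probability at least $ce^{-Cd^2/m}$.*

**Proof.** By (2) and (3), the walk from $x$ leaves $(x-h,x+h)$ on the right with probability at least $1/4$. By (5) and Markov's inequality, it therefore reaches $x+h$ within $352h^2$ steps with probability at least $1/8$.

Put $h=\lfloor m/(176d)\rfloor$. If $h\ge1$, divide the distance into $\lceil d/h\rceil\le1+352d^2/m$ pieces of length at most $h$. With probability at least $8^{-\lceil d/h\rceil}$, the crossing takes at most $352hd$ steps. Fewer than $176hd\le m$ of these go left.

If $h=0$, then $d<176d^2/m$, and the straight path has probability at least $4^{-d}$. ∎

**Lemma 3 (Law of the delay).** *We can write $B_a=W+\Gamma$, where $W$ and $\Gamma$ are independent, nonnegative and integer-valued, and $\mathbb P(W=k)$ is nonincreasing for $k\ge0$. With $\sigma^2=\operatorname{Var}\Gamma$, the sequence $f$ is unimodal, and*
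$$\max_kf(k)\le1/\sigma,\qquad \sigma\ge c\sqrt{\mathbb E\Gamma}\,\bigl(1+\mathbb E\Gamma/K\bigr).\tag{7}$$

**Proof.** If $a=K$, take $W=\Gamma=0$. Otherwise let $2W$ be the time of the last visit to $a$, and let $\Gamma$ count the later left steps. By the Markov property,
$$\mathbb P(W=k,\Gamma=l)=P^{2k}(a,a)\,\mathbb P_a(\text{no return to }a,\ B_a=l).$$
This proves independence. Also $P^{2k}(a,a)=\|P^k\mathbf 1_a\|_\pi^2/\pi_a$ is nonincreasing in $k$.

If $a=K-1$, then $\Gamma=0$. Otherwise let $Q$ be the restriction of $P$ to $(a,K)$. Its spectrum is real and symmetric about zero. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its positive eigenvalues. Since $Q$ is tridiagonal, Cramer's rule gives
$$\sum_tz^tQ^t(a+1,K-1)=\frac{z^{K-a-2}\prod_{s=a+1}^{K-2}p_s}{\prod_i(1-\lambda_i^2z^2)}.$$
A path counted here with $l$ left steps has length $K-a-2+2l$. Hence
$$\mathbb Ez^\Gamma=\prod_i\frac{1-\lambda_i^2}{1-\lambda_i^2z}.$$
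So $\Gamma$ is a sum of independent geometric variables with means $\gamma_i=\lambda_i^2/(1-\lambda_i^2)$. In particular it is log-concave, and $\sigma^2=\sum_i\gamma_i(1+\gamma_i)$.

On the integers, the convolution of a log-concave law with a unimodal law is unimodal [14]. Every atom of a log-concave law of variance $\sigma^2$ is at most $2/\sqrt{1+4\sigma^2}$ [15, Theorem 1.1]. These facts give unimodality and the first part of (7).

For the second part, delete $i-1$ states from $(a,K)$ so that every remaining interval has at most $K/i$ states. By Cauchy interlacing, $\lambda_i$ is at most the top eigenvalue $\lambda'$ of the remaining matrix. The number $1/(1-\lambda')$ is an eigenvalue of its Green matrix, so it is at most the largest row sum. By (5),
$$\gamma_i\le\frac1{1-\lambda_i}\le\frac{11K^2}{i^2}.$$
Thus $\mathbb E\Gamma\le22K^2$. Applying Cauchy–Schwarz to the first $m$ terms gives $\mathbb E\Gamma\le\sqrt m\,\sigma+11K^2/m$ for every integer $m\ge1$.

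If $\mathbb E\Gamma>0$, choose $m=\lceil22K^2/\mathbb E\Gamma\rceil\le44K^2/\mathbb E\Gamma$. This yields $\sigma\ge c(\mathbb E\Gamma)^{3/2}/K$. Together with $\sigma^2\ge\mathbb E\Gamma$, it proves (7). ∎

### B.2 Adjacent Tasks

**Lemma 4.** *Assume (a) or (b) of Theorem 1, and let $(a,b)$ immediately precede $(a',b')$ on the ladder. If $J(a',b')\ge3/4$, then $J(a,b)\ge c_1$, where $c_1>0$ is absolute.*

**Proof.** We first show that, for a small absolute $c_0\le1/16$, every ladder task satisfies
$$D(m)\le1/2\qquad\text{for }m=\lfloor c_0\varsigma(b)\rfloor.\tag{8}$$
If $\mathbb E\Gamma\ge(b+1)/16$, then (7) gives $\sigma\ge c\varsigma(b)$ and $D(m)\le m/\sigma\le1/2$.

Otherwise $\mathbb P(\Gamma\ge(b+1)/4)\le1/4$, and $m\le(b+1)/8$ by (6). Given a value $\Gamma<(b+1)/4$, the event defining $D(m)$ requires $W$ to take one of $m$ values above $(b+1)/2$. Each has probability at most $2/(b+1)$, because the law of $W$ is nonincreasing. So $D(m)\le1/4+1/4$, proving (8).

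Now suppose we are on the cutoff ladder and $a<a'$. Then $b-b'+1\ge S/4\ge\Delta^2/4$. By Lemma 2, the walk crosses from $a$ to $a'$ with at most $b-b'$ left steps with probability at least $c$. The strong Markov property settles this case.

In every other case there is an integer $d\ge1$ with
$$0\le a'-a\le d,\qquad b'-b\le d,\qquad d^2\le\sigma_*\le8\varsigma(b').$$
On the cutoff ladder, take $d=1$. On the hint ladder, take $d=\Delta$ and use (a) with $\sigma_*\ge\max\{\sqrt S,S^{3/2}/K\}$. Put $m=\lfloor c_0\varsigma(b')\rfloor$. By (8), $\mathbb P(B_{a'}\le b'-m)\ge1/4$.

If $m\ge2d$, then $m-d\ge cd^2$. By Lemma 2, the walk crosses from $a$ to $a'$ with fewer than $m-d$ left steps with probability at least $c$. Hence $J(a,b)\ge c/4$.

If $m<2d$, then $c_0\varsigma(b')<2d\le2\sqrt{8\varsigma(b')}$. So $b'$ and $d$ are bounded by absolute constants. The first departures from the states of $[a',K)$ are independent, and each leftward one contributes to $B_{a'}$. Therefore
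$$\frac34\le2^{b'}\,\mathbb E\,2^{-B_{a'}}\le2^{b'}\exp\Bigl(-\frac12\sum_{s=a'}^{K-1}q_s\Bigr).$$
The sum is thus at most $C$. Since $q_s\le3/4$, we have $p_s\ge e^{-2q_s}$. The straight path gives $J(a,b)\ge4^{-d}e^{-2C}$. ∎

### B.3 The Gradient

Write $\partial_s$ for the derivative with respect to $\theta_s$. Let $\psi_s(k)$ be the probability that the walk from $s$ is to the left of $s$ at time $2k+1$.

**Lemma 5.** *The probability of reaching $K$ by any given time is nondecreasing in every logit. For $a\le s<K$,*
$$\partial_sJ(a,b)=\sum_{k=0}^b\psi_s(k)f(b-k).\tag{9}$$
*If $I\subset[a,K)$ is an interval with $\mu(I)\le1$, then*
$$\sum_{s\in I}\psi_s(k)\ge c|I|\qquad\text{for }0\le k\le c|I|^2.\tag{10}$$

**Proof.** Drive two walks with ordered logits by the same uniform variables. They have the same parity, so they cannot cross without meeting. When they meet, their next steps are ordered. This proves monotonicity, and it does not require regularity.

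Let $\hat f(z)=\sum_kf(k)z^k$. Let $E_+(z)$ and $E_-(z)$ be the generating functions, by number of left steps, of a return to $s$ given a first step right or left. Splitting a path at its visits to $s$ gives
$$\hat f=\frac{p_sE_0}{1-p_sE_+-q_sE_-},$$
where $E_0$ accounts for the remaining parts of the path. None of $E_0,E_+,E_-$ depends on $\theta_s$. Using $\partial_sp_s=p_sq_s$, we get
$$\frac{\partial_s\hat f}{1-z}=\hat f\cdot\frac1{1-p_sE_+-q_sE_-}\cdot\frac{q_s(1-E_-)}{1-z}.$$
The middle factor is $\sum_kP^{2k}(s,s)z^k$. The $k$th coefficient of the last factor is the probability of stepping left from $s$ and not returning by time $2k+1$. Decomposing at the last visit to $s$ shows that their product is $\sum_k\psi_s(k)z^k$. Comparing coefficients of $z^b$ proves (9).

For (10), put $\ell=|I|$. The resistances of the edges meeting $I$ agree up to a constant factor, so we may rescale them to be of order one. Let $\phi(s)=\operatorname{dist}(s,\mathbb Z\setminus I)/\ell\in[0,1]$. Then
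$$\|\phi\|_\pi^2\ge c\ell,\qquad \langle\phi,\phi-P\phi\rangle_\pi=\sum_s\frac{(\phi(s+1)-\phi(s))^2}{r_s}\le\frac C\ell.$$
Since $\lambda^t\ge1-t(1-\lambda)$ on $[-1,1]$, the spectral theorem gives
$$\sum_{s,s'\in I}\pi_sP^t(s,s')\ge\langle\phi,P^t\phi\rangle_\pi\ge c\ell-Ct/\ell.$$
For odd $t$ the diagonal terms vanish. By reversibility, the terms with $s'<s$ make up half of the sum. This proves (10) for $1\le k\le c\ell^2$. For $k=0$, use $\psi_s(0)=q_s\ge c$. ∎

A *dyadic interval* has the form $[i2^k,(i+1)2^k)$ with $k\ge0$. Let $\mathcal F$ be the family of dyadic intervals $I\subset[a,K)$ with $\mu(I)\le1$. The next lemma shows that a task of intermediate difficulty puts substantial gradient on parts of the student that are still undertrained.

**Lemma 6 (Progress).** *Let $0<\alpha\le1/4$ and $\Lambda=\log(6K/\alpha)$. If a ladder task has $\alpha\le J(a,b)\le1-\alpha$, then*
$$\sum_{\substack{a\le s<K\\ \mu_s\le\Lambda}}\partial_sJ(a,b)+\sum_{I\in\mathcal F}|I|\sum_{s\in I}\partial_sJ(a,b)\ \ge\ c\,\alpha^9\sigma_*.\tag{11}$$

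**Proof.** Define
$$U=\sum_{s=a}^{K-1}e^{-\mu_s}+\sum_{I\in\mathcal F}|I|^4.$$
Since $\alpha\le\mathbb P(B_a>0)\le\sum_{s=a}^{K-1}q_s$, (2) gives $U\ge\alpha/3$.

*Step 1: $\sigma^2\le CU$.* Let $\mathcal G$ be the Green matrix of $Q$, and put $\rho_y=\sum_{z=y}^{K-1}r_z$. Pairing the eigenvalues $\pm\lambda_i$ gives $4\sigma^2=\operatorname{tr}(\mathcal G^2-\mathcal G)$. The diagonal terms satisfy
$$\mathcal G(x,x)(\mathcal G(x,x)-1)=\sum_{y}\mathcal G(x,x)Q(x,y)\mathcal G(y,x)\le\sum_{y\ne x}\mathcal G(x,y)\mathcal G(y,x).$$
Also $\rho_y^2\le2e\,r_y\sum_{z=y}^{K-1}(z-y+1)r_z$ by (2). Using (2) and (4),
$$\sigma^2\le\sum_{a<x<y<K}\mathcal G(x,y)\mathcal G(y,x)\le16\sum_{a<x<y<K}\frac{\rho_y^2}{r_xr_y}\le C\sum_{a<x<z<K}(z-x)^2\frac{r_z}{r_x}.$$
Hence $\sigma^2\le C\sum_I|I|^2e^{-\mu(I)}$, where the sum is over all nonempty intervals in $[a,K)$.

Write each such interval as $I=\{s\}\cup I'$, with $s=\min I$ and $s\notin I'$. Let $k\ge1$ be the integer with $k-1\le\mu(I')<k$.

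- Suppose $|I'|<2k$. For given $s$ and $k$ there are at most $2k$ such intervals, each contributing at most $4k^2e^{1-k}e^{-\mu_s}$. Summing over $k$ gives $Ce^{-\mu_s}$.
- Otherwise choose a power of two $\ell$ with $2k\ell\le|I'|<4k\ell$. Then $I'$ contains $k$ disjoint dyadic intervals of length $\ell$, and one of them lies in $\mathcal F$. Charge $I$ to it. For given $k$, a member of $\mathcal F$ of length $\ell$ receives at most $(4k\ell)^2$ charges, each at most $(4k\ell)^2e^{1-k}$. Summing over $k$ gives $C\ell^4$.

This proves $\sigma^2\le CU$.

*Step 2: concentration.* Let $\ell$ be the largest length in $\mathcal F$, or $1$ if $\mathcal F$ is empty. Then $\ell^2\le\max\{1,\sqrt U\}\le\sqrt U/\alpha$.

Any $4\ell$ consecutive states of $[a,K)$ contain a dyadic interval of length $2\ell$, so their $\mu$-sum exceeds $1$. Hence $\rho_y\le C\ell r_y$ for $a\le y<K$. By (2) and (3), the walk from such a $y$ ever reaches $y-d$ with probability $\rho_y/\rho_{y-d}\le C\ell/d$.

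If the walk from $a$ leaves $(a-d,\min\{a+d,K\})$ on the right and never returns to $a$, then $2W$ is less than the exit time. By (5),
$$\mathbb P(W>t)\le C\ell/d+44d^2/t.$$
Taking $d$ to be a large multiple of $\ell/\alpha$ gives $\mathbb P(W>C\ell^2/\alpha^3)\le\alpha/8$. Combine this with Step 1 and Chebyshev's inequality for $\Gamma$. For a large absolute $C_1$,
$$\mathbb P(|B_a-\mathbb E\Gamma|>w)\le\alpha/4,\qquad w:=C_1\sqrt U/\alpha^4\ge1.\tag{12}$$

*Step 3: $w\ge c\sigma_*$.* Since $\mathbb P(B_a\ge b+1)\ge\alpha$, (12) implies $b+1\le\mathbb E\Gamma+w$. If $\mathbb E\Gamma\ge(b+1)/2$, then Step 1 and (7) give $w\ge c\sigma\ge c\varsigma(b)$. Otherwise $w\ge(b+1)/2\ge\varsigma(b)/4$. Now apply (6).

*Step 4: $D(m)\ge\alpha m/(12w)$ for integers $1\le m\le w$.* This is immediate if $D(m)\ge\alpha/2$. Otherwise both $\{B_a\le b-m\}$ and $\{B_a>b\}$ have probability at least $\alpha/2$. The window in (12) contains at most $3w$ integers. So $f\ge\alpha/(12w)$ at some point at most $b-m$, and also at some point above $b$. By unimodality, the same bound holds at every point between them.

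*Step 5: conclusion.* By (9), (2) and Step 4,
$$\partial_sJ(a,b)\ge q_sD(1)\ge c\alpha e^{-\mu_s}/w.$$
For $I\in\mathcal F$ we have $|I|^2\le\sqrt U\le w$. So (9), (10) and Step 4 give
$$|I|\sum_{s\in I}\partial_sJ(a,b)\ge c|I|^2D\bigl(\lceil c|I|^2\rceil\bigr)\ge c\alpha|I|^4/w.$$
The states with $\mu_s>\Lambda$ contribute at most $\alpha/6\le U/2$ to $U$. The left side of (11) is therefore at least $c\alpha U/w=c\alpha^9w/C_1^2$. Step 3 completes the proof. ∎

## C Proof of Theorem 1

**Mean of an update.** Fix any $\theta$ and a ladder task with $a<K$. Let $H=K-a+2b\le L$, and let $\tau$ be the hitting time of $K$ for the walk generating rollout $i$.

Condition on the other rollouts, and suppose $k$ of them succeed. Then $A_i$ equals some $A^+\ge0$ on success and some $A^-\le0$ on failure. The denominator in (1) is at most $1/2$, so
$$A^+-A^-\ge2\Bigl(1-\frac{k+1}G\Bigr)+\frac{2k}G\ge1.$$

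Since $\omega$ is nonincreasing and $\omega(H)\ge1$, the weight $A_i\omega(|o_i|)$ is a constant plus a nonnegative combination of the indicators $\mathbf 1\{\tau\le t\}$ for $t\le H$. The coefficient at $t=H$ is $(A^+-A^-)\omega(H)\ge1$.

The score $Z_i=\nabla_\theta\log\mathbb P_\theta(o_i)$ has mean zero. By Lemma 5, $\mathbb E[Z_i\mathbf 1\{\tau\le t\}]=\nabla_\theta\mathbb P(\tau\le t)\ge0$. Hence, coordinatewise,
$$\mathbb Eg\ge\nabla_\theta J(a,b)\ge0.\tag{13}$$

**Noise of an update.** For an interval $I$, the sum $Z_i(I)$ adds $\mathbf 1\{\text{right step}\}-p_s$ over all steps taken from states $s\in I$. It is a martingale sum with at most $L$ increments, each conditionally confined to an interval of length one. By Hoeffding's lemma it is sub-Gaussian with variance proxy $L/4$, so $\mathbb E\exp(Z_i(I)^2/L)\le\sqrt2$.

We have $G^{-1}\sum_iA_i^2\le1$. If $\omega\equiv1$, Cauchy–Schwarz gives $g(I)^2\le G^{-1}\sum_iZ_i(I)^2$, and Jensen's inequality applies. If $\omega(t)=L/t$, then $|Z_i(I)|\le|o_i|$ gives $|g(I)|\le L$. In both cases,
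$$\mathbb E\exp(g(I)^2/V)\le3.\tag{14}$$
Thus $\mathbb Eg(I)\le2\sqrt V$, and $g(I)-\mathbb Eg(I)$ is sub-Gaussian with variance proxy $CV$.

**Regularity along training.** Each ladder has at most $KL+1$ tasks, so an iteration draws at most $h\le C\log K$ groups.

Every group of an iteration except the last has equal rewards, and so has $g=0$. We may therefore regard (1) as being applied after every group. Each group's task is determined before the group is drawn, so (13) and (14) hold conditionally on the past.

Let $\mu$ be the initial logit vector plus $\eta$ times the sum of the conditional means of all $g$ drawn so far. Put $M=\theta-\mu$. Then $\mu$ is nonnegative and nondecreasing, and $M$ is a martingale with at most $nh$ increments. For each interval, the sub-Gaussian maximal inequality gives
$$\mathbb P\bigl(|M(I)|>1\text{ at some time}\bigr)\le2\exp\Bigl(-\frac c{\eta^2nhV}\Bigr)\le2(\delta/K)^{c/c_*^2}.$$
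Only states in $[-L,K)$ are visited, so at most $4K^4$ intervals matter. For small enough $c_*$, the event $\mathcal E$ that the splitting is always regular has probability at least $1-\delta/2$. Also, a single group increases any $\mu(I)$ by at most $2\eta\sqrt V\le1$.

**Counting useful groups.** Put $\alpha=\min\{\epsilon,c_1,1/(2Gh)\}\le1/4$ and $\Lambda=\log(6K/\alpha)$. Call a task *hard* if $J<\alpha$, *easy* if $J>1-\alpha$, and *balanced* otherwise. Consider the potential
$$\Phi=\sum_{s=0}^{K-1}(\Lambda+1-\mu_s)_++\sum_{\text{dyadic }I\subset[0,K)}|I|\,(2-\mu(I))_+ .$$
It is nonnegative, never increases, and is at most $K(\Lambda+1)+2K\log_2(2K)\le CK\Lambda$.

Increments of $\mu(I)$ are at most one. So if $\mu_s\le\Lambda$ or $\mu(I)\le1$, the corresponding positive part falls by the full increment. On $\mathcal E$, (13) and Lemma 6 then show that every group drawn at a balanced task lowers $\Phi$ by at least $c\eta\alpha^9\sigma_*$. The number of such groups on $\mathcal E$ is therefore at most
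$$n_*=\frac{CK\Lambda}{\eta\alpha^9\sigma_*}\le C\Lambda\alpha^{-9}\log(K/\delta)\sqrt{n\cdot\frac{K^4V}{L^2S}}.$$

We have $K^4V/(L^2S)\ge1$. Both $\Lambda$ and $1/\alpha$ are bounded by fixed powers of $G\log(K/\delta)/\epsilon$. For large enough $C_*$, the assumption on $n$ gives
$$\epsilon n\ge\max\{4n_*,\ 8\log(2/\delta)\}.\tag{15}$$

**The search finds a balanced task.** Call an iteration *open* if, at its start, the splitting is regular and $J(0,b_0)<1-\epsilon$. We claim that an open iteration draws a group at a balanced task with conditional probability at least $1/2$.

The student does not change during the search. The first task is not easy, and if it is balanced the claim holds. Otherwise it is hard. The last task starts at $K$ and is easy.

Consider the ideal bisection that moves its lower end to each hard midpoint and its upper end to each easy midpoint. Its lower end is always hard and its upper end is always easy. By Lemma 4 the ends can never be adjacent, so it must reach a balanced midpoint. This argument does not need $J$ to be monotone along the ladder.

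The actual search follows the ideal one unless a rollout succeeds at a hard task or fails at an easy task. This has probability at most $Gh\alpha\le1/2$, which proves the claim.

**Conclusion.** Let $m=\lceil\epsilon n\rceil$. Consider the event that there are at least $m$ open iterations, but at most $n_*$ of the first $m$ draw a group at a balanced task. By the claim and (15), its probability is at most
$$\mathbb P\bigl(\operatorname{Bin}(m,1/2)\le m/4\bigr)\le e^{-m/8}\le\delta/2.$$
Hence, with probability at least $1-\delta$, the event $\mathcal E$ holds and fewer than $m$ iterations are open. On $\mathcal E$, every iteration that is not open begins with $J(0,b_0)\ge1-\epsilon$. ∎

## D Proof of Proposition 1

The bounds are trivial for $u<2$, so assume $u\ge2$. We have $u\sqrt L=(K\Delta^2)^{1/3}\in[\Delta,K]$. Define
$$v=\frac{K-\Delta+u\sqrt L}{L}\in[K/L,1).$$
Set $p_s=(1+v)/2$ for $s\ge\Delta/2$, and $p_s=1/2$ elsewhere.

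**Hinted tasks almost always succeed.** From $x_1=\Delta$, couple the student with a walk of constant drift $v$. That walk ever falls below $\Delta/2$ with probability at most
$$\Bigl(\frac{1-v}{1+v}\Bigr)^{\Delta/2}\le e^{-v\Delta}\le e^{-u^2},$$
because $v\Delta\ge K\Delta/L=u^3\sqrt L/\Delta\ge u^2$.

Its mean displacement after $L-1$ steps is at least $K-\Delta+u\sqrt L/2$. By Hoeffding's inequality, it falls short of $K$ with probability at most $e^{-u^2/8}$. Later anchors have fewer states to cross and have $b_j\ge b_1$. So $1-J(x_j,b_j)\le2e^{-u^2/8}$ for every $j\ge1$.

**The unhinted task almost always fails.** Put $t=2u\sqrt L/v$. From $0$, the walk reaches $\Delta/2$ by time $t$ with probability at most $e^{-\Delta^2/(8t)}\le e^{-u^2/16}$.

Otherwise at most $L-t$ steps remain when it reaches $x_1$. Their total drift is at most $v(L-t)=K-\Delta-u\sqrt L$. Success then requires the martingale part of the walk to gain $u\sqrt L$ within $L$ steps. This has probability at most $e^{-u^2/2}$. Hence $J(0,b_0)\le2e^{-u^2/16}$.

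The first update requires a hinted failure or an unhinted success. A union bound over $N$ rollouts completes the proof. ∎

## E Proof of Theorem 2

The loop erasure of a nearest-neighbor path from $a$ to $K$ is $a,a+1,\dots,K$. So at the start of each round, the student moves right deterministically on $[F,K)$ and is symmetric below $F$. Since $F$ is an anchor and $d\ge\Delta$, the chosen anchor satisfies $F-d\le a<F$.

A rollout succeeds exactly when it reaches $F$ with at most $b_0$ left steps. Apply Lemma 2 to the symmetric walk with $m=b_0+1\ge S/2$. Since $d^2\le\Delta^2+4S$, each rollout succeeds with conditional probability at least
$$p_*=ce^{-C\Delta^2/S}.$$

Any two consecutive rounds decrease $F$ by more than $d$. Otherwise the anchor of the second round would have been eligible in the first. So there are at most $2K/d+1\le3K/\sqrt S$ rounds.

By the Chernoff bound, if $Np_*\ge6K/\sqrt S+8\log(1/\delta)$, then $N$ rollouts complete all rounds with probability at least $1-\delta$. Every rollout respects the budget, because $j+(K-x_j+2b_0)\le L$. At termination $p_s=1$ on $[0,K)$, so the student reaches $K$ in exactly $K$ steps. ∎
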